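\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\pos}[1]{\left[#1\right]_+}
\newcommand{\Gph}{\operatorname{Gph}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AM}{\mathsf{A}}
\newcommand{\GM}{\mathsf{G}}
\newcommand{\Rk}{\mathcal{R}}

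\title{\textbf{The Optimal Complexity of Monotone Variational Inequalities with a Minty Oracle}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feasible Minty oracle returns a graph point of a monotone operator that
attains a fraction $\sigma$ of the Minty gap at the query. D\'iaz Mill\'an's
Feasible Separation Projection Algorithm (FSPA) reaches gap $O(N^{-1/2})$
after $N$ calls, the order already given by ordinary operator evaluations. We
determine how much a deterministic method can gain from this oracle for
bounded operators in a Hilbert space. For general monotone operators, FSPA is
minimax optimal, including its constant. For subdifferentials on a ball, the
optimal gap is $\exp(-\sqrt{2\sigma N}+O(\log N))$, and it is reached by
moving to the point that the oracle returns. No finite order of cyclic
monotonicity gives an intermediate exponent: for every fixed $m$, the optimal
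gap for $m$-cyclically monotone operators is $N^{-1/2-o(1)}$, even with an
exact oracle. The last phenomenon is nonlinear, since the exact oracle gives
linear convergence for affine $3$-cyclically monotone operators.
\end{abstract}

\section{Introduction}

Let $C$ be a closed convex subset of a real Hilbert space $\Hi$, and let
$T:\Hi\rightrightarrows\Hi$ be maximal monotone. We are concerned with the
problem
\begin{equation}\label{eq:VIP}
 \text{find } x^*\in C \text{ and } u^*\in T(x^*) \text{ with }
 \ip{u^*}{x-x^*}\ge0\qquad\forall x\in C.
\end{equation}
We write $S^*$ for its solution set and measure accuracy by the Minty gap
\[
 \Phi(x):=\sup\{\ip{v}{x-y}:y\in C,\ v\in T(y)\},
 \qquad \Phi_+:=\max\{\Phi,0\}.
\]

Maximising the expression in this supremum is a classical way to generate
cuts. It underlies cutting-plane and most-violated-constraint methods for
equilibrium problems; see \cite{ZPP,IusemSosa} and the survey \cite{Bigi}.
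Complexity theory has mostly treated local oracles, which describe the
operator at the query point. For bounded operators, their optimal
dimension-free rate is $N^{-1/2}$; see \cite{NY,DroriTeboulle,Yao}.

Our starting point is the work of D\'iaz Mill\'an \cite{DM}, whose FSPA
combines the anchoring of \cite{Haugazeau,BCI} with a quantified oracle. In
its form without additive error, that oracle answers a query $x\in\Hi$ with
\begin{equation}\label{eq:oracle}
 y\in C,\qquad v\in T(y),\qquad \pos{\ip{v}{x-y}}\ge\sigma\Phi_+(x),
\end{equation}
where $\sigma\in(0,1]$. A single call may require global nonconvex
optimisation. Yet the gap estimate proved in \cite{DM} is again of order
$N^{-1/2}$. This raises the question studied here:
\emph{for which operators does a Minty oracle allow faster convergence, and
by how much?}

Let $\Rk_m(N,\sigma)$ be the smallest gap that a deterministic method can
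guarantee after $N$ calls, when $C$ is the unit ball of an
infinite-dimensional space and $T$ is $m$-cyclically monotone and bounded by
one on $C$. The case $m=2$ is monotonicity, and $m=\infty$ means that $T$ is
a subdifferential. For all $N\ge1$ and $\sigma\in(0,1]$ we prove
\begin{align}
 \frac{e^{-\sqrt{2\sigma N}}}{22\sqrt{N+1}}
 &\le\Rk_\infty(N,\sigma)
 \le2\bigl(1+\sqrt{2\sigma N}\bigr)e^{-\sqrt{2\sigma N}},\label{eq:maininf}\\
 \frac{e^{-190m^2\sqrt{\log(2N)}}}{14\sqrt N}
 &\le\Rk_m(N,\sigma)\le\frac1{\sqrt{1+\sigma^2N}}
 \qquad(2\le m<\infty).\label{eq:mainfin}
\end{align}
Thus the number of calls needed for accuracy $\varepsilon$ is
\[
 \frac{1+o(1)}{2\sigma}\log^2\frac1\varepsilon\quad\text{if } m=\infty,
 \qquad\qquad
 \varepsilon^{-2+o(1)}\quad\text{for each fixed } m<\infty.
\]
For $m=2$ we also find the exact minimax value in terms of the distance to a
solution, and show that FSPA attains it.

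The upper bounds have short proofs. The main work lies in the lower bounds.
The usual hard function for subgradient methods is useless here, because a
Minty oracle can reveal its minimiser in one call
(Remark~\ref{rem:cuts}). We need operators for which a \emph{global}
maximiser reveals only one or two new directions, whatever the query.

Section~\ref{sec:prelim} recalls some elementary facts, and
Section~\ref{sec:model} fixes the model and the algorithms.
Section~\ref{sec:upper} contains the upper bounds.
Sections~\ref{sec:lower} and~\ref{sec:finite} contain the lower bounds, and
Section~\ref{sec:position} compares the results with earlier work.

\section{Preliminaries}\label{sec:prelim}

We refer to \cite{BC} for convex analysis and monotone operators. In $\R^d$,
the coordinate vectors are $e_i$, their sum is $\one$, inequalities are
coordinatewise, and $\min y$ is the smallest coordinate of $y$. The closed
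ball of radius $R$ about the origin is $B[0,R]$.

\begin{definition}
An operator $T$ is \emph{$m$-cyclically monotone} if
\[
 \sum_{i=1}^m\ip{v^i}{y^{i-1}-y^i}\le0
 \qquad\text{whenever } (y^i,v^i)\in\Gph(T)\text{ and } y^0=y^m.
\]
For $m=\infty$ the inequality is required for cycles of every length.
\end{definition}

See \cite{Bartz} for this hierarchy. By Rockafellar's theorem
\cite{Rockafellar}, a maximal monotone operator is $\infty$-cyclically
monotone exactly when it is the subdifferential of a proper lower
semicontinuous convex function.

\begin{lemma}\label{lem:maximal}
A monotone operator $T$ on $\R^d$ with nonempty convex values, closed graph
and bounded range is maximal monotone.
\end{lemma}

\begin{proof}
We recall the standard argument. Let $(y,v)$ be monotonically related to the
graph and let $z\in\R^d$. A cluster point $v'$ of elements of $T(y+sz)$, as
$s\downarrow0$, satisfies $v'\in T(y)$ and $\ip{v'-v}{z}\ge0$. Hence $v$
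cannot be strictly separated from the compact convex set $T(y)$.
\end{proof}

For $a\in\R^m_+$, let $\AM(a)$ and $\GM(a)$ be the arithmetic and geometric
means. Being concave and positively homogeneous, $\GM$ is superadditive.
Part~(i) below follows from an inequality of Shisha and Mond
\cite{ShishaMond}.

\begin{lemma}\label{lem:means}
{\rm(i)} For $a\in\R^m_+$,
$\AM(a)-\GM(a)\le(\sqrt{\max a}-\sqrt{\min a})^2$.

{\rm(ii)} Let $t_1,\dots,t_m>0$, $t_0=t_m$ and
$\ell=\log(\max t/\min t)$. Then
\[
 \GM\bigl((1+t_{i-1}/t_i)_i\bigr)\ge2+\ell^2/m^2.
\]
\end{lemma}

\begin{proof}
(i) By continuity, assume $u=\min a>0$, and put $U=\max a$. Averaging
$a_i+uU/a_i\le u+U$ gives $\AM(a)+uU/\GM(a)\le u+U$. Now use
$\GM(a)+uU/\GM(a)\ge2\sqrt{uU}$.

(ii) The numbers $\delta_i=\log(t_{i-1}/t_i)$ satisfy $\sum\delta_i=0$ and
$\sum|\delta_i|\ge2\ell$. The mean in question therefore equals
$2\GM((\cosh(\delta_i/2))_i)$, which is at least $2\cosh(\ell/m)$ by
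convexity of $\log\cosh$.
\end{proof}

\section{Algorithms and standing assumptions}\label{sec:model}

\begin{assumption}\label{ass:operator}
The operator $T$ is maximal monotone, its domain contains $C$, problem
\eqref{eq:VIP} has a solution, and $\norm v\le M$ whenever $y\in C$ and
$v\in T(y)$.
\end{assumption}

\begin{assumption}\label{ass:oracle}
Each call at a point $x\in\Hi$ returns a pair $(y,v)$ satisfying
\eqref{eq:oracle}, called a \emph{$\sigma$-answer}. Any such pair may be
returned.
\end{assumption}

An \emph{$N$-call method} chooses queries $x^0,\dots,x^{N-1}\in\Hi$ and an
output $x^N\in\Hi$, each as a deterministic function of the earlier answers.
It knows $C$, $N$, $\sigma$ and the operator class, and its other
computations are free. The quantity $\Rk_m(N,\sigma)$ is the infimum over
such methods of the supremum of $\Phi_+(x^N)$ over operators and answers.
Here $\dim\Hi=\infty$, $C=B[0,1]$, and the operators are those that are
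$m$-cyclically monotone and satisfy Assumption~\ref{ass:operator} with $M=1$.

The normalisation is harmless. For $a,b>0$, replacing $(T,C)$ by
$(aT(\cdot/b),bC)$ multiplies $M$ by $a$, distances by $b$, and gaps by $ab$.

In both algorithms below, $(y^k,v^k)$ is the answer at $x^k$ and
$s_k:=\pos{\ip{v^k}{x^k-y^k}}$.

\begin{algorithm}[FSPA \cite{DM}]\label{alg:fspa}
Given $x^0\in\Hi$ and closed convex sets $C_k\supseteq C$, put
\begin{gather*}
 H_k=\{x:\ip{v^k}{x-y^k}\le0\},\qquad
 W_k=\{x:\ip{x-x^k}{x^0-x^k}\le0\},\\
 x^{k+1}=P_{C_k\cap H_k\cap W_k}(x^0).
\end{gather*}
\end{algorithm}

In \cite{DM}, $C_k$ is a subgradient half-space or all of $\Hi$. If feasible
iterates are wanted, one may take $C_k=C$ and $x^0\in C$.

\begin{algorithm}[Minty iteration]\label{alg:minty}
Given $x^0\in C$, put $x^{k+1}=y^k$ if $s_k>0$, and $x^{k+1}=x^k$ otherwise.
\end{algorithm}

\section{Convergence analysis}\label{sec:upper}

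Assumptions~\ref{ass:operator} and~\ref{ass:oracle} hold throughout this
section. The first result is the telescoping estimate of \cite{DM} with its
final distance term retained. That term makes it exact for $\sigma<1$.

\begin{proposition}\label{prop:fspa}
Suppose that $\norm{x^0-x^*}\le\rho$ for some $x^*\in S^*$, and put
$\varepsilon=M\rho/\sqrt{1+\sigma^2N}$. Let Algorithm~\ref{alg:fspa} return
the first $x^k$ with $k<N$ and $s_k\le\sigma\varepsilon$, or $x^N$ if there
is none. Then $\Phi_+\le\varepsilon$ at the returned point.
\end{proposition}

\begin{proof}
Monotonicity and \eqref{eq:VIP} give $\Phi(x^*)\le0$. Hence $x^*\in H_k$ and
$\Phi_+(x)\le M\norm{x-x^*}$ for all $x$. By induction and the
characterisation of projections, $x^*\in W_k$. Every $z\in W_k$ satisfies
$\norm{z-x^0}^2\ge\norm{z-x^k}^2+\norm{x^k-x^0}^2$. Using this for
$x^{k+1}\in W_k$ and for $x^*\in W_N$, we obtain
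\[
 \sum_{k<N}\norm{x^{k+1}-x^k}^2+\norm{x^N-x^*}^2\le\rho^2.
\]
Since $x^{k+1}\in H_k$, we have $s_k\le M\norm{x^{k+1}-x^k}$. Thus
$\sum_{k<N}s_k^2+\Phi_+(x^N)^2\le M^2\rho^2$. If every $s_k$ exceeds
$\sigma\varepsilon$, this gives $\Phi_+(x^N)\le\varepsilon$. Otherwise apply
\eqref{eq:oracle}.
\end{proof}

\begin{theorem}\label{thm:convexupper}
Let $T=\partial f$, let $C$ have diameter at most $D$, and put
$f^*=\min_Cf$. Algorithm~\ref{alg:minty} satisfies, for every $N$,
\[
 0\le\Phi(x^N)\le f(x^N)-f^*
 \le MD\bigl(1+\sqrt{2\sigma N}\bigr)e^{-\sqrt{2\sigma N}}.
\]
\end{theorem}

\begin{proof}
Normalise $MD=1$ and fix $x^*\in S^*$, so that $f(x^*)=f^*$. The subgradient
inequality gives $0\le\Phi\le f-f^*\le1$ on $C$, and
\begin{equation}\label{eq:descent}
 f(x^k)-f(x^{k+1})\ge s_k\ge\sigma\Phi(x^k).
\end{equation}
For $x\in C$ and $t\in(0,1]$, choose $v_t\in\partial f(x+t(x^*-x))$. The
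definition of the gap gives $t\ip{v_t}{x-x^*}\le\Phi(x)$. Therefore
\begin{equation}\label{eq:loggap}
 f(x)-f^*=\int_0^1\ip{v_t}{x-x^*}\,dt
 \le\int_0^1\min\{1,\Phi(x)/t\}\,dt.
\end{equation}
The last integral is zero if $\Phi(x)=0$, and is $(1+u)e^{-u}$ if
$\Phi(x)=e^{-u}$.

We may assume $f(x^N)>f^*$. The function $(1+u)e^{-u}$ decreases from $1$ to
$0$ on $\R_+$, so we can write $f(x^k)-f^*=(1+z_k)e^{-z_k}$ with
$0\le z_0\le\dots\le z_N$. By \eqref{eq:loggap},
$\Phi(x^k)\ge e^{-z_k}$. Then \eqref{eq:descent} yields
\[
 \sigma e^{-z_k}\le\int_{z_k}^{z_{k+1}}ue^{-u}\,du
 \le\tfrac12e^{-z_k}(z_{k+1}^2-z_k^2).
\]
Hence $z_N^2\ge2\sigma N$.
\end{proof}

These two results give the upper bounds in \eqref{eq:maininf} and
\eqref{eq:mainfin}. For affine operators, cycles of length three already
suffice for fast convergence. This is why the construction of
Section~\ref{sec:finite} must be nonlinear.

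\begin{proposition}\label{prop:affine}
Let $T(y)=By+q$ be $3$-cyclically monotone, with $B$ bounded and linear. If
$x\in C$ and $(y,T(y))$ attains the supremum defining $\Phi(x)$, then
$\Phi((x+y)/2)\le\frac34\Phi(x)$.
\end{proposition}

\begin{proof}
Put $Q(\xi)=\ip{B\xi}{\xi}$. The cycle $0,\zeta,\xi$ gives
$\ip{B\xi}{\zeta}\le Q(\xi)+Q(\zeta)$. Since $y$ maximises a concave
quadratic on $C$, we have $\ip{T(z)}{x-z}\le\Phi(x)-Q(z-y)$ for $z\in C$. In
particular $Q(x-y)\le\Phi(x)$. Consequently, for $z\in C$,
\begin{align*}
 \ip{T(z)}{\tfrac{x+y}2-z}
 &=\ip{T(z)}{x-z}-\tfrac12\Phi(x)+\ip{B(z-y)}{\tfrac{y-x}2}\\
 &\le\tfrac12\Phi(x)+\tfrac14Q(x-y)\le\tfrac34\Phi(x).\qedhere
\end{align*}
\end{proof}

\section{Limitations of the Minty oracle}\label{sec:lower}

From now on $\dim\Hi=\infty$ and $N\ge1$. We first adapt the
resisting-oracle argument of Nemirovski and Yudin \cite{NY}. For an operator
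$T_0$ on $\R^d$, write
\[
 \Psi(x):=\sup\{\ip{v}{x-y}:(y,v)\in\Gph(T_0)\}.
\]

\begin{lemma}\label{lem:chain}
Let $T_0$ be maximal monotone on $\R^d$, with full domain, range in
$B[0,M]$, and a zero $y^*\in B[0,R]$. Let
$\{0\}=E_0\subseteq\dots\subseteq E_N$ be subspaces such that:
\begin{itemize}
\item[\rm(C1)] for $k<N$ and $x\in E_k$, some $(y,v)\in\Gph(T_0)$ satisfies
$y,v\in E_{k+1}$, $\norm y\le R$ and $\ip{v}{x-y}\ge\sigma\Psi(x)$;
\item[\rm(C2)] for $x\in E_N$, some $(y,v)\in\Gph(T_0)$ satisfies
$\norm y\le R$ and $\ip{v}{x-y}\ge\eta$.
\end{itemize}
Let $C\supseteq B[0,R]$. For every $N$-call method there are a linear
isometry $U:\R^d\to\Hi$ and $\sigma$-answers for $T=UT_0U^*$ such that
$\Phi(x^N)\ge\eta$. This operator satisfies Assumption~\ref{ass:operator},
has $Uy^*\in S^*$, and is $m$-cyclically monotone whenever $T_0$ is.
\end{lemma}

\begin{proof}
Put $E_{N+1}=\R^d$. Suppose that $U$ is defined on $E_k$ and that the method
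has produced $x^0,\dots,x^k$. Let $\xi^k\in E_k$ represent the functional
$z\mapsto\ip{x^k}{Uz}$ on $E_k$. Extend $U$ isometrically to $E_{k+1}$,
mapping $E_{k+1}\cap E_k^\perp$ into $\{x^0,\dots,x^k\}^\perp$. If $k<N$,
answer $(Uy,Uv)$, where $(y,v)$ is given by (C1) at $\xi^k$.

For the completed isometry, $U^*x^k=\xi^k$ for every $k\le N$. Hence
$\ip{Uv}{x^k-Uy}=\ip{v}{\xi^k-y}$. Also $\Psi\ge0$, because $T_0$ has a
zero, and so $\Phi_+(x^k)\le\Psi(\xi^k)$. All the answers are therefore
valid, and (C2) gives $\Phi(x^N)\ge\eta$. The last assertions hold because
$T$ is the direct sum of a copy of $T_0$ and a zero operator.
\end{proof}

\subsection{The exact value for monotone and saddle operators}

\begin{theorem}\label{thm:exact}
Let $C\supseteq B[0,(1+1/\sigma)\rho]$. Over the operators that satisfy
Assumption~\ref{ass:operator} and have a solution in $B[0,\rho]$, the best
gap that an $N$-call method can guarantee is exactly
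\[
 \frac{M\rho}{\sqrt{1+\sigma^2N}}.
\]
The value is unchanged if $\Hi$ is a product of two infinite-dimensional
spaces and $T$ is required to be the saddle operator of a convex--concave
function.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:fspa}, with $x^0=0$, gives the upper bound. For the
lower bound, put $n=N+1$, $b=(\sigma,\dots,\sigma,1)\in\R^n$ and
$\Delta=\conv\{0,e_1,\dots,e_n\}$. Let $\Omega$ be the skew-symmetric matrix
with $\Omega_{ij}=b_i$ for $i>j$. On $\R^n\times\R^n$, put $y^*=-(b,b)$ and
define $T_0$ by
\[
 T_0^{-1}(p,q)=y^*+(\Omega q,\Omega p)+N_{\Delta\times\Delta}(p,q),
\]
where the last term is the normal cone. The linear part is skew, so $T_0$ is
maximal monotone. Its range lies in $B[0,\sqrt2]$, so it has full domain,
and $0\in T_0(y^*)$. Moreover, $T_0(y',y'')$ is the set of saddle points in
\[
 L(y',y'')=\max_{p\in\Delta}\min_{q\in\Delta}
 \bigl\{\ip{p}{y'+b}-\ip{q}{y''+b}-\ip{p}{\Omega q}\bigr\}.
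\]
Thus $T_0$ is the saddle operator $\partial_{y'}L\times\partial_{y''}(-L)$.

Skewness and $0\in\Delta\times\Delta$ give
$\ip{v}{x-y}\le\ip{v}{x-y^*}$ on the graph. Equality holds at the graph
points
\begin{equation}\label{eq:skewpoints}
 v=(e_i,e_j),\qquad y=(\Omega e_j-b,\ \Omega e_i-b).
\end{equation}
The $l$th coordinate of $b-\Omega e_j$ is $b_l+b_j$ for $l<j$, is $b_j$ for
$l=j$, and vanishes for $l>j$. These points therefore satisfy
$\norm y\le R:=(1+1/\sigma)\norm{y^*}$.

Let $E_k=\operatorname{span}\{e_1,\dots,e_k\}^2$. If $k<N$ and $\xi$ is
either component of $x\in E_k$, then $(\xi+b)_{k+1}=\sigma$ and
$(\xi+b)_i\le1$ for $i>k$. Hence
\[
 \max_{i\le k+1}(\xi+b)_i\ge\sigma\max_{p\in\Delta}\ip{p}{\xi+b}.
\]
Taking the maximising indices $i,j\le k+1$ in \eqref{eq:skewpoints} proves
(C1). Taking $i=j=n$ proves (C2) with
$\eta=2=\sqrt2\,\norm{y^*}/\sqrt{1+\sigma^2N}$. Rescale and apply
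Lemma~\ref{lem:chain}. On a product space, construct $U$ separately in the
two factors.
\end{proof}

\begin{remark}\label{rem:cuts}
If $\Omega$ is replaced by zero, $T_0$ becomes the subdifferential of a
piecewise linear function of the type used in \cite{NY,DroriTeboulle}. The
pairs $(y^*,v)$ are then answers with the same vectors $v$ and the same
half-spaces as \eqref{eq:skewpoints}. A method that uses only $v^k$ and
$H_k$, as FSPA does, therefore obeys the lower bound of
Theorem~\ref{thm:exact} even on subdifferentials, although each of these
answers contains a solution. The gain in Theorem~\ref{thm:convexupper} comes
from using the location of $y^k$.
\end{remark}

\subsection{Subdifferentials}

Equality in \eqref{eq:loggap} holds for a truncated logarithm. This is the
equal-revenue profile of pricing theory, where the same logarithmic loss is
well known; see, for example, \cite{CJK}. We use one such profile in each
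coordinate. Small additional terms ensure that the oracle gains nothing by
moving far along a coordinate that has already been revealed.

\begin{theorem}\label{thm:convexlower}
The lower bound in \eqref{eq:maininf} holds.
\end{theorem}

\begin{proof}
Put $n=N+1$, $\ell_j=3+\sqrt{2\sigma(j-1)}$ and $r_j=e^{-\ell_j}$. The
increment $\delta=\ell_{j+1}-\ell_j\le\sqrt2$ satisfies
$\sigma=\delta(\ell_j-3+\delta/2)\le\delta(\ell_j-2)$. Hence
$(\ell_j-1)\delta\ge\sigma(1+\delta)$, and
\begin{equation}\label{eq:levels}
 r_j\ell_j-r_{j+1}\ell_{j+1}=\int_{\ell_j}^{\ell_{j+1}}(t-1)e^{-t}\,dt
 \ge(\ell_j-1)r_j\frac{\delta}{1+\delta}\ge\sigma r_j.
\end{equation}
Define the nonnegative convex functions
\[
 \varphi_j(s)=
 \begin{cases}
 r_j(1+\ell_j)-s,&s\le r_j,\\
 r_j\log(1/s),&r_j\le s\le1,\\
 0,&s\ge1,
 \end{cases}
 \qquad u_i(y)=\max_{j\le i}\pos{1-y_j},
\]
and, on $\R^n$,
\[
 f_l(y)=\varphi_l(y_l)+\sum_{i<l}(r_i-r_{i+1})u_i(y),
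 \qquad f=\max_{l\le n}f_l.
\]
The function $f$ is $(1+e^{-3})$-Lipschitz and is minimised at $\one$. Take
$T_0=\partial f$, $R=\sqrt n$ and
$E_k=\operatorname{span}\{e_1,\dots,e_k\}$.

We first bound $\Psi$. If $-g\in\partial\varphi_l(t)$, then either
$r_l\le g\le1$ and $gt\le r_l$, or $t=1$ and $0\le g\le r_l$, or $g=0$. In
each case
\[
 g(t-s)\le\chi_l(s):=
 \begin{cases}r_l-s,&s\le0,\\ r_l\pos{1-s},&s>0.\end{cases}
\]
Also $\ip{g}{x-y}\le u_i(x)$ for $g\in\partial u_i(y)$. A subgradient of $f$
is a convex combination of subgradients of the $f_l$ at the same point.
Therefore
\[
 \Psi(x)\le\max_lb_l(x),\qquad
 b_l(x):=\chi_l(x_l)+\sum_{i<l}(r_i-r_{i+1})u_i(x).
\]

Let $x\in E_k$ with $k<N$, and put $j=k+1$. We claim that this maximum is
attained at an index $l\le j$ with $x_l\le0$. If $l<j$ and $x_l>0$, then
$\chi_l(x_l)\le r_j+(r_l-r_j)u_l(x)$. Since $u_i\ge u_l$ for $i\ge l$, this
gives $b_l(x)\le b_j(x)$. If $l>j$, choose $l'\le j$ with
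$x_{l'}=\min x=:-\xi\le0$. Since $u_i(x)\le1+\xi$,
\[
 b_l(x)-b_{l'}(x)\le r_l+(r_{l'}-r_l)(1+\xi)-r_{l'}-\xi\le0.
\]
The claim follows.

For such a maximising index $l$, put $y=e_1+\dots+e_{l-1}+\sigma r_le_l$.
Then $f_i(y)=0$ for $i<l$. For $i>l$, inequality \eqref{eq:levels} gives
\[
 f_i(y)\le r_i(1+\ell_i)+r_l-r_i\le r_l(1+\ell_l)-\sigma r_l=f_l(y).
\]
Thus $\partial f_l(y)\subseteq\partial f(y)$. For $i<l$, the set
$\partial u_i(y)=\conv\{0,-e_1,\dots,-e_i\}$ contains a vector $g^i$ with
$\ip{g^i}{x-y}=u_i(x)$. The subgradient
$v=-e_l+\sum_{i<l}(r_i-r_{i+1})g^i$ lies in $E_{k+1}$ and satisfies
\[
 \ip{v}{x-y}=\sigma r_l-x_l+\sum_{i<l}(r_i-r_{i+1})u_i(x)\ge\sigma b_l(x).
\]
This is (C1). The graph point $y=(1,\dots,1,r_n)$, $v=-e_n$ gives (C2) with
$\eta=r_n$. After rescaling, Lemma~\ref{lem:chain} yields
\[
 \Rk_\infty(N,\sigma)\ge\frac{r_n}{(1+e^{-3})\sqrt n}
 =\frac{e^{-\sqrt{2\sigma N}}}{(e^3+1)\sqrt{N+1}},
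\]
and $e^3+1<22$.
\end{proof}

\section{Cyclically monotone operators of finite order}\label{sec:finite}

Fix $2\le m<\infty$ and choose $n\ge1$ with $N<2^n\le2N$. The operator
constructed here routes a unit mass down a binary tree of depth $n$. At each
node, the mass turns from left to right as the smallest coordinate of the
left subtree grows. The turning speed, on a logarithmic scale, is $\kappa$.
Turning violates cyclic monotonicity by an amount of order $\kappa^2$, which
we absorb in a logarithmic term of weight $w$. We can afford $w$ of order
$1/n$, and hence $\kappa$ of order $n^{-1/2}$. The coordinates then need only
reach $e^{O(\sqrt n)}=N^{o(1)}$.

\subsection{Construction}

Put
\[
 w=\frac1{100m^2n},\qquad \kappa=\frac1{100m^2\sqrt n},\qquad
 \Theta=e^{\pi/(2\kappa)},
\]
so that $w\le\kappa$ and $\kappa^2=w/(100m^2)$. For $t\in[1,\Theta]$, define
\begin{align*}
 \phi(t)&=1/t-1/\Theta, & \gamma(t)&=2w(t-1)\phi(t),\\
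 \alpha(t)&=(1-\gamma(t))\cos^2(\kappa\log t), &
 \beta(t)&=(1-\gamma(t))\sin^2(\kappa\log t).
\end{align*}
Then $\alpha+\beta+\gamma=1$, $0\le\gamma\le2w$ and
$\alpha(1)=\beta(\Theta)=1$. The derivative of $\gamma$ with respect to
$\log t$ is $2w(1/t-t/\Theta)$. As functions of $\log t$, therefore,
\begin{equation}\label{eq:lip}
 \gamma\text{ is $2w$-Lipschitz},\qquad
 \sqrt\alpha\text{ and }\sqrt\beta\text{ are $3\kappa$-Lipschitz}.
\end{equation}
The lost mass $\gamma$ will remove the oracle's incentive to turn early.

For $0\le h\le n$, let $d_h=2^{h+1}$. We define
$F_h:\R_+^{d_h}\rightrightarrows\R_+^{d_h}$ recursively. First,
\[
 F_0(y_1,y_2)=
 \begin{cases}
 \{(2/(1+y_1),0)\},&y_1<1,\\
 [0,1]\times\{0\},&y_1=1,\\
 \{(0,0)\},&y_1>1.
 \end{cases}
\]
Primes denote the left and right halves of a vector. For $y=(y',y'')$, put
$t=\min\{1+\min y',\Theta\}$. The set $F_{h+1}(y)$ consists of all vectors
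\begin{equation}\label{eq:recursion}
 p=\bigl(\alpha(t)a+w\phi(t)\lambda,\ \beta(t)b\bigr),
 \qquad a\in F_h(y'),\quad b\in F_h(y''),
\end{equation}
where $\lambda$ is a probability vector supported on the smallest
coordinates of $y'$. Note that
\begin{equation}\label{eq:half}
 w\phi(t)\ip{\lambda}{y'}=\gamma(t)/2.
\end{equation}
The following properties follow directly by induction, the last one from
\eqref{eq:half}.
\begin{itemize}
\item[(P1)] $F_h$ has nonempty convex values and closed graph, and
$\norm p_1\le2+hw\le3$ for $p\in F_h(y)$.
\item[(P2)] If $p\in F_h(y)$ and $y_i\ge\Theta$, then $p_i=0$. Lowering such
a coordinate to $\Theta$ leaves $F_h(y)$ unchanged.
\item[(P3)] $\ip{p}{y}\le1$ for $p\in F_h(y)$.
\end{itemize}

Finally, we extend $-F_n$ to $\R^d$, where $d=d_n$. Put
$\tau(y)=\pos{-\min y}$ and $\bar y=y+\tau(y)\one$. Let $T_0(y)$ be the set
of vectors $-(p+q)$ such that
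\begin{equation}\label{eq:extension}
 p\in F_n(\bar y),\qquad q\ge0,\qquad \ip{q}{\bar y}=0,\qquad
 \norm{p+q}_1\le7,
\end{equation}
with $\norm{p+q}_1=7$ required when $\tau(y)>0$.

\subsection{Cyclic monotonicity}

The induction requires a multiplicative form of the cycle inequality. It is
a fixed-length version of the multiplicative cyclical monotonicity of Pal and
Wong \cite{PalWong}.

\begin{lemma}\label{lem:cycle}
Let $0\le h\le n$ and $\nu_h=2+h/n$. Let $p^i\in F_h(y^i)$ for
$1\le i\le m$, with $y^0=y^m$, and put $\psi_i=\ip{p^i}{y^i-y^{i-1}}$. Then
\[
 \psi_i\le\nu_h\quad\text{for all } i,\qquad
 \GM(\nu_h\one-\psi)\ge\nu_h.
\]
In particular, $\sum_i\psi_i\le0$.
\end{lemma}

\begin{proof}
The last assertion follows from $\AM\ge\GM$. For $h=0$, put
$t_i=1+\min\{y^i_1,1\}$. The vector $t_ip^i/2$ is a supergradient at $y^i$ of
$y\mapsto1+\min\{y_1,1\}$. Hence $2-\psi_i\ge2t_{i-1}/t_i$, which proves the
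claim.

Consider level $h+1$ and write $\nu=\nu_h\le3$. Let
$t_i,a^i,b^i,\lambda^i$ be the data of $p^i$ in \eqref{eq:recursion}, and
abbreviate $\alpha_i=\alpha(t_i)$, $\beta_i=\beta(t_i)$,
$\gamma_i=\gamma(t_i)$. Let $\psi^L_i$ and $\psi^R_i$ be the level-$h$
quantities of the cycles $((y^i)',a^i)$ and $((y^i)'',b^i)$. Either
$\phi(t_i)=0$, or $\ip{\lambda^i}{(y^i)'-(y^{i-1})'}\le t_i-t_{i-1}$. Thus
\[
 \psi_i\le\alpha_i\psi^L_i+\beta_i\psi^R_i+w\phi(t_i)(t_i-t_{i-1}).
\]
Since $\nu_{h+1}=\nu+100m^2w$, this can be rewritten as
\begin{equation}\label{eq:split}
 \nu_{h+1}-\psi_i\ge\alpha_i(\nu-\psi^L_i)+\beta_i(\nu-\psi^R_i)
 +w\Bigl(1+\frac{t_{i-1}}{t_i}\Bigr)+wK_i,
\end{equation}
where
\[
 K_i=100m^2-2+\frac{t_i-t_{i-1}}{\Theta}+\frac{\nu\gamma_i}{w}\ge99m^2.
\]
All four terms in \eqref{eq:split} are nonnegative. Put
$\ell=\log(\max_it_i/\min_it_i)$. Superadditivity and multiplicativity of
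$\GM$, the induction hypothesis and Lemma~\ref{lem:means}(ii) give
\[
 \GM(\nu_{h+1}\one-\psi)
 \ge\nu\GM(\alpha)+\nu\GM(\beta)+2w+w\GM(K)+w\ell^2/m^2.
\]
On the other hand,
\[
 \nu\AM(\alpha)+\nu\AM(\beta)+2w+w\AM(K)=\nu_{h+1}.
\]
It remains to compare the means. By \eqref{eq:lip} and
Lemma~\ref{lem:means}(i), each of $\AM(\alpha)-\GM(\alpha)$ and
$\AM(\beta)-\GM(\beta)$ is at most $9\kappa^2\ell^2$. Since
$|t_i-t_{i-1}|\le\Theta\ell$, we also have
$\max K-\min K\le2\ell+6\ell$. Hence
$\AM(K)-\GM(K)\le64\ell^2/(4\cdot99m^2)$. The total loss is at most
\[
 54\kappa^2\ell^2+\frac{16w\ell^2}{99m^2}
 =\Bigl(\frac{54}{100}+\frac{16}{99}\Bigr)\frac{w\ell^2}{m^2}
 \le\frac{w\ell^2}{m^2}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:operator}
The operator $T_0$ is maximal monotone and $m$-cyclically monotone. It has
full domain, its range lies in $B[0,7]$, and $0\in T_0(\Theta\one)$.
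\end{proposition}

\begin{proof}
If $\tau(y)>0$, then $\bar y$ has a zero coordinate, on which $q$ can supply
the missing mass. By (P1), $T_0$ therefore has nonempty convex values and
closed graph. The range bound is clear, and (P2) gives the zero. For a cycle
of $m$ graph points, put $u^i=p^i+q^i$ and $\tau_i=\tau(y^i)$. Then
\[
 \sum_i\ip{u^i}{y^i-y^{i-1}}
 =\sum_i\ip{p^i}{\bar y^i-\bar y^{i-1}}
 -\sum_i\ip{q^i}{\bar y^{i-1}}
 +\sum_i\norm{u^i}_1(\tau_{i-1}-\tau_i).
\]
The first sum on the right is nonpositive by Lemma~\ref{lem:cycle}, and
$\ip{q^i}{\bar y^{i-1}}\ge0$. The last sum is at most
$7\sum_i(\tau_{i-1}-\tau_i)=0$, because $\norm{u^i}_1\tau_i=7\tau_i$. So
$T_0$ is $m$-cyclically monotone. Repeating points in a cycle shows that it
is monotone, and Lemma~\ref{lem:maximal} applies.
\end{proof}

\subsection{Exact answers}

Call $(y,p)$ a \emph{pair} of level $h$ if $y\in[0,\Theta]^{d_h}$ and
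$p\in F_h(y)$. The pairs form a compact set. For $x\in\R^{d_h}$, the
\emph{value} of a pair is $V=\ip{p}{y-x}$. In the notation of
\eqref{eq:recursion}, a pair of level $h+1$ has a left pair $(y',a)$ and a
right pair $(y'',b)$. If their values at $x'$ and $x''$ are $V_L$ and $V_R$,
then
\begin{equation}\label{eq:value}
 V=\alpha(t)V_L+\beta(t)V_R+w\phi(t)\ip{\lambda}{y'-x'}.
\end{equation}
The right pair can be replaced without changing $t$ or $\lambda$, and the
choice $y'=\Theta\one$ gives $V=V_R$. At each level, let $E_k$ be the span of
the first $2k$ coordinate vectors.

The first lemma below gives the property needed for (C1). The next two deal
with negative coordinates of the query.

\begin{lemma}\label{lem:frontier}
Let $0\le k<2^h$, $x\in E_k$ and $x\ge-\one$. Among the pairs of level $h$
with $y+x\ge0$, the largest value is at least $1$. It is attained at a pair
with $y,p\in E_{k+1}$ and $y_{2k+2}=0$.
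\end{lemma}

\begin{proof}
For $h=0$ we have $x=0$, and $y=p=(1,0)$ is optimal by (P3). Consider level
$h+1$.

Suppose that $k<2^h$, so that $x''=0$. Let $V^*\ge1$ be the maximum for
$x'$. For a pair with $y+x\ge0$, we have $V_L\le V^*$, and $V_R\le1\le V^*$
by (P3). Since $-x'\le y'$, identity \eqref{eq:half} bounds the last term of
\eqref{eq:value} by $\gamma(t)$. Thus
$V\le(1-\gamma(t))V^*+\gamma(t)\le V^*$. To attain $V^*$, take the left pair
given by induction, for which $t=1$, together with $\lambda=e_{2k+2}$ and
$y''=0$.

Suppose that $k\ge2^h$. Take any maximiser and replace its right pair by the
one given by induction for $x''\in E_{k-2^h}$. The value does not decrease,
and the new pair has the required form. The choice $y'=\Theta\one$ shows that
the maximum is at least $1$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $x\ge-\one$ and $0\le\xi\le1$, and let $(y,p)$ be a pair of level $h$
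with value $V$. Suppose that $y_j\le\xi$, that $x_j\le0$, and that
$x_i\ge-\xi$ whenever $y_i\le y_j$. Then some pair $(\tilde y,\tilde p)$ with
$\tilde y_j=0$ has value at least $\pos{V-c_h\xi}$, where $c_h=2+6hw\le3$.
\end{lemma}

\begin{proof}
Let $h=0$. If $j=1$, then $V\le2(\xi-x_1)$, and the pair $\tilde y=0$,
$\tilde p=(2,0)$ has value $-2x_1\ge0$. If $j=2$, setting $y_2=0$ preserves
the value, while $\tilde y=(\Theta,0)$ has value zero. Take the better of
these two.

At level $h+1$, suppose first that $j$ lies in the left half. Induction gives
a left pair with zero $j$th coordinate and value $Z\ge\pos{V_L-c_h\xi}$.
Since $t-1\le\xi\le1$, we have $\beta(t)\le\kappa^2\xi^2\le w\xi$. Also
$V_R\le4$ by (P1) and (P3), and $\ip{\lambda}{y'-x'}\le2\xi$ by hypothesis.
So \eqref{eq:value} gives $V\le Z+c_h\xi+6w\xi$. The new left pair has $t=1$.
With $\lambda=e_j$ it gives the value $Z-w\phi(1)x_j\ge Z$, as required.

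If $j$ lies in the right half, replace the right pair by the one given by
induction. This lowers the value by at most $c_h\xi$. If the resulting value
is negative, also replace $y'$ by $\Theta\one$.
\end{proof}

\begin{lemma}\label{lem:truncate}
Let $(y,p)$ be a pair of level $h$ with $y_j=0$, where $j\le2k\le d_h$. Let
$P$ be the orthogonal projection onto $E_k$, and put
$\Pi u=Pu+(\sum_{i>2k}u_i)e_j$. Then $p_iy_i=0$ for $i>2k$, and $(Py,\Pi p)$
is a pair.
\end{lemma}

\begin{proof}
For $h=0$, both maps are the identity. Consider level $h+1$. If $j$ lies in
the right half, the left half is unchanged, and we apply induction to the
right pair. If $j$ lies in the left half, then $t=1$ at both $y$ and $Py$,
and $p=(a+w\phi(1)\lambda,0)$. This settles the case $2k\ge d_h$. Otherwise
apply induction to $(y',a)$. Since $\lambda$ is supported on zero coordinates
of $y'$, the probability vector $\Pi\lambda$ is supported on zero coordinates
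of $Py'$.
\end{proof}

\begin{proposition}\label{prop:answers}
Let $0\le k<2^n$ and $x\in E_k\subseteq\R^d$. Then $\Psi(x)\ge1$, and the
supremum is attained at a graph point of $T_0$ with $y,v\in E_{k+1}$ and
$y\in[0,\Theta]^d$.
\end{proposition}

\begin{proof}
Given a graph point $(y,v)$, replace $y$ by $\bar y$ and then lower all
coordinates above $\Theta$ to $\Theta$. By \eqref{eq:extension} and (P2), the
result is a graph point with the same $v$, and $\ip{v}{x-y}$ has not
decreased. Hence
\[
 \Psi(x)=\max\ \ip{p+q}{y-x},
\]
where $(y,p)$ ranges over the pairs of level $n$, and $q\ge0$ satisfies
$\ip{q}{y}=0$ and $\norm{p+q}_1\le7$. Put $\xi^*=-\min x\ge0$. By (P2), the
point $y=\Theta(\one-e_i)$ admits $p+q=7e_i$, so
\begin{equation}\label{eq:seven}
 \Psi(x)\ge7\xi^*.
\end{equation}
This gives $\Psi(x)\ge1$ if $\xi^*>1$, and Lemma~\ref{lem:frontier} gives it
otherwise. Now fix a maximiser $(y,p,q)$.

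\emph{Case 1: $y_j=0$ and $x_j<0$ for some $j$.} Then $j\le2k$. By
Lemma~\ref{lem:truncate}, the triple $(Py,\Pi p,\Pi q)$ is admissible, and
$u=p+q$ satisfies $u_iy_i=0$ for $i>2k$. Therefore
\[
 \ip{\Pi u}{Py-x}=\ip{u}{y-x}-x_j\sum_{i>2k}u_i\ge\Psi(x).
\]
This gives a maximiser in $E_k\times E_k$.

\emph{Case 2: there is no such $j$.} Then $\ip{q}{x}\ge0$, so the value $V$
of $(y,p)$ satisfies $\Psi(x)\le V\le1+3\xi^*$, by (P1) and (P3). With
\eqref{eq:seven} this gives $\xi^*\le1/4$, and in particular $x\ge-\one$.

Suppose that $I=\{i:y_i+x_i<0\}$ is nonempty. Choose $j\in I$ with $x_j$
smallest, and put $\xi=-x_j>y_j\ge0$. If $y_i\le y_j$, then either $i\in I$
and $x_i\ge-\xi$, or $x_i\ge-y_i\ge-\xi$. Lemma~\ref{lem:lower} therefore
gives a pair with $\tilde y_j=0$ and value at least $V-3\xi$. Adding
$\tilde q=4e_j$, which is admissible by (P1), gives $\Psi(x)\ge V+\xi$. This
contradicts $\Psi(x)\le V$.

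Hence $y+x\ge0$. The pair provided by Lemma~\ref{lem:frontier} has value at
least $V$, so with $q=0$ it is a maximiser of the required form.
\end{proof}

\begin{theorem}\label{thm:finite}
The lower bound in \eqref{eq:mainfin} holds for every $\sigma\in(0,1]$.
\end{theorem}

\begin{proof}
Since $N<2^n$, Propositions~\ref{prop:operator} and~\ref{prop:answers} verify
the hypotheses of Lemma~\ref{lem:chain} with $M=7$, $\eta=1$ and
$R=\Theta\sqrt d\le2\Theta\sqrt N$. Rescaling gives
$\Rk_m(N,\sigma)\ge1/(14\Theta\sqrt N)$. Finally, $n\le\log_2(2N)$, so
\[
 \log\Theta=50\pi m^2\sqrt n\le190m^2\sqrt{\log(2N)}.\qedhere
\]
\end{proof}

\section{Positioning with respect to the closest results}\label{sec:position}

Table~\ref{tab:comparison} compares our bounds with the estimate of
\cite{DM}, which is the best earlier dimension-free bound known to us for
the oracle \eqref{eq:oracle} on these classes. We know of no earlier lower
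bound for this oracle.

\begin{table}[ht]
\centering\small
\caption{Minty gap after $N$ oracle calls, for fixed $\sigma$. The first row
is in the setting of Theorem~\ref{thm:exact}; the others are on the unit ball
with $M=1$.}\label{tab:comparison}
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{>{\raggedright\arraybackslash}Xlll}
\toprule
Operator class & Bound from \cite{DM} & Optimal gap & Method\\
\midrule
Monotone or saddle & $M\rho/(\sigma\sqrt{N+1})$
 & $M\rho/\sqrt{1+\sigma^2N}$ & FSPA\\
$m$-cyclic, $m<\infty$ & $O(N^{-1/2})$ & $N^{-1/2-o(1)}$ & FSPA\\
Subdifferential & $O(N^{-1/2})$ & $e^{-\sqrt{2\sigma N}+O(\log N)}$
 & Algorithm~\ref{alg:minty}\\
\bottomrule
\end{tabularx}
\end{table}

For $\sigma=1$, the upper bound in the first row is that of \cite{DM}, and
our contribution is its optimality. It has the same form as the exact
subgradient complexity of Drori and Teboulle \cite{DroriTeboulle}. The lower
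bounds in \cite{NY,DroriTeboulle,Yao} concern information at the query point,
and do not apply to an oracle that also returns a distant point of the graph.
Indeed, Theorem~\ref{thm:convexupper} shows that the bounds for convex
minimisation fail for such an oracle.

Other nonlocal oracles have been studied with bounds that depend on the size
of the problem. Examples are best responses in finite games
\cite{HazanKoren} and resolvents in finite dimension \cite{SFJ}. The Minty
iteration uses no projection, step size or problem constant, and its bound is
independent of the dimension. It does not, however, carry the guarantee of
convergence to the nearest solution that \cite{DM} proves for FSPA.

\section{Conclusion}

A Minty oracle reduces the number of calls for nonsmooth convex minimisation
from order $\varepsilon^{-2}$ to
$(1+o(1))\log^2(1/\varepsilon)/(2\sigma)$, and this count is optimal. For
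saddle operators, and for every fixed finite order of cyclic monotonicity,
the exponent $2$ remains. For general monotone operators, FSPA makes the best
possible use of the oracle in the worst case.

These statements count oracle calls and do not address the cost of one call.
The lower bounds concern deterministic methods in unrestricted dimension,
with an adversarial choice among valid answers. For $3\le m<\infty$, we have
not determined whether some subpolynomial factor is really needed in
\eqref{eq:mainfin}.

\end{document}
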